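# Joint Mean–Covariance Estimation via the Horseshoe Erases Large eQTL Hotspots

Claude

*Autonomous unpublished manuscript*

## Abstract

The HS-GHS method of Li, Datta, Craig and Bhadra places a horseshoe prior on the coefficients of a multivariate regression and a graphical horseshoe prior on the error precision matrix. We ask whether estimating the two together can lose a strong signal that separate regressions find. We show that it can, and we determine the threshold. Suppose the errors are independent, there are $n$ observations, $n^a$ Gaussian predictors and $\kappa n$ responses, and one predictor has effects of constant size on $\mu n$ responses. The posterior recovers almost all of these effects when
$$\mu<\min\Big\{\frac1{(2a-1)_+},\ \frac3{4a},\ \frac{2+\kappa}{2+2a}\Big\},$$
and shrinks almost all of them to zero when the inequality is reversed. In the latter case it gives a few responses enormous fitted values and passes the signal through the precision matrix. This can happen even when the observations outnumber the predictors and responses combined. A weak lower bound on the eigenvalues of the precision matrix removes the failure.

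## 1 Introduction

In expression quantitative trait loci (eQTL) analysis, the expression levels of many genes are regressed on many genetic markers. Among the main findings of such studies are *hotspots*, single markers that affect a large number of genes. Li et al. (2019b) proposed the HS-GHS prior for this problem. It shrinks each regression coefficient and each off-diagonal element of the error precision matrix separately, so it allows any sparsity pattern in either. Their analysis of yeast data recovered several known hotspots.

Joint modeling is usually motivated by the efficiency gain found by Zellner (1962). Here we ask what can be lost. A hotspot makes its target genes move together, and so does a correlated error. Can the posterior assign a real hotspot to the covariance, even though every one of its effects is about $\sqrt n$ standard errors from zero?

We show that it does so once the number of targets exceeds an explicit multiple of the sample size. One might expect the sparsity of the precision matrix to prevent this, since an omitted hotspot induces a dense graph. The posterior avoids that cost by giving a few genes a very large, wrong coefficient on the marker. Their residuals become nearly exact multiples of the marker, and every target can then receive its effect through one weak edge. Both halves of the HS-GHS prior take part in this mechanism. We prove matching upper and lower bounds on the marginal likelihood, so no other configuration changes the threshold.

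Section 2 states the problem and reviews earlier work. Section 3 describes the mechanism and bounds the marginal likelihood from below. Section 4 gives the threshold and a remedy, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem Formulation and Related Works in Joint Mean–Covariance Asymptotics

The fitted model has independent rows $Y_i\sim \mathrm N(X_iB,\Omega^{-1})$, $i=1,\dots,n$, where $B$ is $p\times q$ and $\Omega=\{\omega_{kl}\}$ is $q\times q$. Let $C^+$ be the standard half-Cauchy law. Let $h_t$ be the horseshoe density with scale $t$, that is, the mixture of $\mathrm N(0,t^2\lambda^2)$ over a local scale $\lambda\sim C^+$. The unnormalized prior is
$$d\Pi=\mathbb 1\{0\prec\Omega\preceq LI\}\prod_{j,k}h_\tau(B_{jk})\prod_{k<l}h_\zeta(\omega_{kl})\;dB\,d\Omega\,C^+(d\tau)\,C^+(d\zeta).$$
With $L=\infty$, this is the prior behind Algorithm 1 of Li et al. (2019b).

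We allow finite $L$ because the posterior with $L=\infty$ does not exist when $X$ has rank $n$. To see this, restrict $\tau$ and the local scales of $B$ to $[1,2]$, the off-diagonal elements of $\Omega$ to $[-1,1]$, and its diagonal to $[q,\infty)^q$. After integrating out $B$, the covariance of $vec(Y)$ has eigenvalues in a fixed compact subset of $(0,\infty)$. The likelihood is therefore bounded below on a set of infinite prior measure. Impropriety of this kind is familiar from mixed models (Hobert and Casella, 1996).

We assume the following throughout.

**(A1)** $Y=XB_0+\mathcal E$, where all entries of $X$ and $\mathcal E$ are independent $\mathrm N(0,1)$. The first row of $B_0$ is $\theta'$ and the other rows vanish. The vector $\theta$ has $m$ nonzero entries, with magnitudes in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$. We call these $m$ responses *targets* and the others *nulls*.

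**(A2)** $\log p/\log n\to a\in(0,\infty)$, $q/n\to\kappa$ and $m/n\to\mu$, where $0<\mu\le\kappa<\infty$.

**(A3)** Either $L=\infty$ and $\limsup (p+q)/n<1$, or $2\le L\le n^{o(1)}$.

This is an easy estimation problem. The model is correctly specified, the true graph is empty, and each response depends on at most one predictor. Thresholding $X'Y/n$ recovers the support of $B_0$ with probability tending to one.

The contraction theorems we know for joint models concern smaller problems. Zhang and Ghosh (2019) treat row-wise shrinkage priors with $q^2\log n=o(n)$, and Ning et al. (2020) treat group spike-and-slab priors. The closest result is that of Shen and Deshpande (2022) for the element-wise spike-and-slab lasso. They assume $\max\{q,s_B,s_\Omega\}\log\max\{p,q\}=o(n)$, where $s_B$ and $s_\Omega$ count all nonzero elements, and they bound the eigenvalues of $\Omega$ away from zero in the prior. Ghosh and Deshpande (2026) combine a graphical horseshoe with tree ensembles, again with total sparsity $o(n/\log p)$. These conditions count signals over all responses, whereas separate regressions need only each response to be sparse. None of these theorems covers (A2), on either side of our threshold.

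Related effects have been observed empirically. Latent factor corrections can explain away real hotspots (Fusi et al., 2012), and estimated hotspot sizes are sensitive to the prior (Ruffieux et al., 2020). Ghosh and Li (2025) report that modeling error correlation can hurt when signals are weak and predictors are collinear. That a graph can spread an effect across responses underlies the distinction between direct and marginal effects (Sohn and Kim, 2012; Shen et al., 2022). Our setting has strong signals, independent predictors, no latent factors and no true edges.

## 3 Marginal Likelihood Bounds

Under the fitted model, the conditional mean of one response given the others is
$$X_iB_{\cdot k}-\sum_{l\ne k}\frac{\omega_{kl}}{\omega_{kk}}\,(Y_{il}-X_iB_{\cdot l}).$$
Give response $l$ the coefficient $B_{1l}=-T$, with $T$ about $\sqrt n$, and call it a *hub*. Its residual is $TX_{i1}+O(1)$. A target with $B_{\cdot k}=0$, $\omega_{kk}=1$ and a single edge $\omega_{kl}=-\theta_k/T$ then has conditional mean $\theta_kX_{i1}+O(n^{-1/2})$, which is correct to within sampling error.

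An informal count shows when this is favored. The many zeros in the truth force $\tau\approx n^{-1/2-a}$ and $\zeta\approx n^{-3/2}$. Placing a coefficient within $n^{-1/2}$ of $\theta_k$ thus has prior probability about $n^{-1-a}$ per target. With $n^\gamma$ hubs, a suitable edge has probability about $n^{\gamma-3/2}$ per target. There are two further costs. Each null must receive no effect from the hubs, which has probability about $n^{-(\gamma-1/2)_+}$. Also, $\Omega$ needs one eigenvalue of order $n^{-1-\gamma}$ to absorb the residuals of the hubs, which multiplies the likelihood by $n^{-n(1+\gamma)/2}$. The net gain is $n^{ng(\gamma)}$, where
$$g(\gamma)=\mu\big(a-\tfrac12+\gamma\big)-(\kappa-\mu)\big(\gamma-\tfrac12\big)_+-\tfrac{1+\gamma}2,\qquad g^*=\max_{0\le\gamma\le1}g(\gamma).$$

Let $R(B,\Omega)$ be the likelihood ratio with respect to $(B_0,I)$, and put $\alpha_0=-\kappa/2-\mu(1+a)$.

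**Lemma 3.1.** *For every $\epsilon>0$, with probability tending to one,*
$$\int R\,d\Pi\ \ge\ n^{n\{\alpha_0+\max(0,g^*)-\epsilon\}}.$$

The proof is in Appendix A, and the matching upper bound is part of Appendix B.

## 4 The Erasure Threshold

The function $g$ is concave and piecewise linear, with
$$g(0)=\mu(a-\tfrac12)-\tfrac12,\qquad g(\tfrac12)=\mu a-\tfrac34,\qquad g(1)=\mu(1+a)-1-\tfrac\kappa2 .$$
Hence $g^*$ has the sign of $\mu-\mu^*$, where, with $1/0=\infty$,
$$\mu^*=\min\Big\{\frac1{(2a-1)_+},\ \frac3{4a},\ \frac{2+\kappa}{2+2a}\Big\}.$$
We say that the posterior *concentrates* on a set if its posterior probability tends to one in probability.

**Theorem 4.1.** *Assume (A1)–(A3) and fix $\delta>0$.*

*(1) If $\mu<\mu^*$, the posterior concentrates on the set where $|B_{1k}-\theta_k|\le\delta$ for all but $\delta n$ responses and $\lambda_{\min}(\Omega)\ge n^{-\delta}$.*

*(2) If $\mu>\mu^*$, the posterior concentrates on the set where $|B_{1k}|\le\delta$ for all but $\delta n$ responses, and*
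$$\lambda_{\min}(\Omega)\le n^{-1+\delta},\qquad \max_k\frac1n\|X(B-B_0)_{\cdot k}\|^2\ge n^{1-\delta}.$$

*(3) Let $\mu>\mu^*$. Put $\gamma^*=0$ if $\mu<1/2$, $\gamma^*=1/2$ if $1/2<\mu<(2\kappa+1)/4$, and $\gamma^*=1$ if $\mu>(2\kappa+1)/4$. In each of these cases the posterior concentrates on the set where*
$$n^{-1-\gamma^*-\delta}\le\lambda_{\min}(\Omega)\le n^{-1-\gamma^*+\delta},\qquad \frac1{nq}\|X(B-B_0)\|_F^2\ge n^{\gamma^*-\delta}.$$

The proof is in Appendix B. The threshold does not depend on $\theta_-$ or $\theta_+$, so no fixed effect size protects the hotspot. In Part (2), the central 75% credible intervals that Li et al. (2019b) use for selection lie inside $[-\delta,\delta]$ for all but $o_P(n)$ targets.

For example, take $p=0.2n$ and $q=m=0.7n$. Least squares is available, and the theorem applies to the published prior without modification. Here $\mu^*=0.675$ and $\gamma^*=1$. The hotspot is erased, and a posterior draw of $XB$ has average squared error at least $n^{1-\delta}$ per entry, while $B=0$ has bounded error. More markers lower the threshold. For $a\ge3/2$, the transition is at $\mu=1/(2a-1)$.

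Two modifications of the prior remove the failure.

**Corollary 4.2.** *The conclusion of Part (1) holds for all $a$, $\kappa$ and $\mu$ if either (i) the off-diagonal elements of $\Omega$ are fixed at zero, or (ii) $\Pi$ is restricted to $\lambda_{\min}(\Omega)\ge l_n$, where $n^{-1+\delta_0}\le l_n\le1/2$ for some $\delta_0>0$.*

Case (i) consists of separate horseshoe regressions with a common global scale, so the failure is caused by estimating the graph. Case (ii) keeps the graph. It shows that an eigenvalue bound of the type used by Shen and Deshpande (2022) can decide whether the posterior finds the signal. The exponent $-1$ is best possible: by Part (3), a bound of $n^{-1-\delta_0}$ leaves the failure intact whenever $\mu^*<\mu<1/2$.

The theorem is compatible with the good performance reported by Li et al. (2019b). Their main experiments have $(n,p,q)=(100,200,25)$, $(100,120,50)$ and $(88,172,49)$. Substituting these values gives $\mu^*\approx0.52$, $0.61$ and $0.59$, each larger than $q/n$.

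## 5 Conclusions

An element-wise prior pays for the choice of a marker once for every gene that the marker affects. A heavy-tailed prior on the precision matrix offers another way to carry the same effects, at a cost that is partly shared among the genes. For HS-GHS we have found where the second way becomes cheaper and what the posterior looks like beyond that point.

The results are asymptotic, and we have not studied finite samples numerically. They concern the posterior itself. A Gibbs sampler started at $\Omega=I$ may stay near the correct configuration for a long time, although above the threshold that region has vanishing posterior probability. The boundary $\mu=\mu^*$, the regime $q\gg n$, and priors with a separate scale for each marker remain open.

## Appendix A Proof of Lemma 3.1

Write $\Delta=\Omega-I$. Let $b'$ be the first row of $B$ and $C$ the remaining rows. The norm $\|\cdot\|_1$ is element-wise and $\langle\cdot,\cdot\rangle$ is the trace inner product. Positive constants $c,K$ may change from line to line, and inequalities are for large $n$.

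**Lemma A.1.** *Let $V_i$ be independent with density $h_t$, let $V=\sum a_iV_i$, and put $s=t\sum|a_i|>0$. For $x>0$ and $0<\epsilon<1$:*

*(a) $h_t(x)\ge ct/(t^2+x^2)$.*

*(b) $P(|V|>x)\le s/x$, and the density of $V$ at $\pm x$ is at most $\min(s/x^2,1/x)$.*

*(c) $\sup_yP(|V-y|\le x)\le K_\epsilon(x/s)^{1-\epsilon}$.*

*Proof.* Part (a) follows from $h_1(x)\ge c\log(1+4/x^2)$ (Carvalho et al., 2010, Theorem 1). Next, $V_i/t$ is a standard normal $G_i$ times an independent Cauchy variable. Given the $G_i$, the sum $V$ is Cauchy with scale $s\bar G$, where $\bar G$ is a convex combination of the $|G_i|$. The bounds (b) and (c) hold for a Cauchy law with scale $s$. Now average, using $E\bar G\le1$ and $E\bar G^{\epsilon-1}\le E|G_1|^{\epsilon-1}<\infty$. ∎

Integrating the bounds in (b) gives, for $x\ge t$,
$$E[V_1^2;|V_1|\le x]\le2tx,\qquad E\min(1,|V_1|/x)\le (t/x)\{1+\log(x/t)\}.\tag{A.1}$$
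The second bound also holds for a half-Cauchy variable, with $t=1$. We use it together with $P(\sum|V_i|>x)\le\sum E\min(1,|V_i|/x)$.

**Reduction to prior mass.** With $D=B-B_0$,
$$\log R=\tfrac n2(\log|\Omega|-\mathrm{tr}\Delta)-\tfrac12\langle\Delta,\mathcal E'\mathcal E-nI\rangle+\langle D\Omega,X'\mathcal E\rangle-\tfrac12\|XD\Omega^{1/2}\|_F^2 .$$
Let $\mathcal A$ be a nonrandom set on which $\Omega\preceq2I$, $\|\Delta\|_F\le2$ and $\|D\Omega^{1/2}\|_F\le K$. The last three terms have expected absolute value $O(n)$, uniformly on $\mathcal A$. Jensen's inequality, Fubini's theorem and Markov's inequality give
$$\log\int R\,d\Pi\ge\log\Pi(\mathcal A)+\tfrac n2\inf_{\mathcal A}(\log|\Omega|-\mathrm{tr}\Delta)-O_P(n).\tag{A.2}$$

We construct two such sets. In both, $\tau p\sqrt n\in[1,2]$ and $\zeta n^{3/2}\log^3n\in[1,2]$, which has probability $n^{-O(1)}$.

All entries of $C$ are at most $n^{-1/2}$ in magnitude with probability $e^{-O(n)}$. Given this, $E\|C\|_F^2=O(1)$ by (A.1). So we may impose $\|C\|_F\le K$ at a cost of $e^{-O(n)}$.

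Likewise, any given collection of off-diagonal elements is bounded by $n^{-1/2}$ with probability $e^{-o(n)}$. They are then independent and symmetric, with second moments $o(n^{-2})$. Let $W$ be the symmetric matrix they form, and let $v$ be a given vector with bounded entries. We may thus impose
$$\|W\|_F\le1/10,\qquad\|Wv\|\le1\tag{A.3}$$
at a cost of $e^{-o(n)}$.

**The correct configuration.** Require $|b_k-\theta_k|\le n^{-1/2}$ and $|\omega_{kk}-1|\le1/(\sqrt n\log n)$ for all $k$, and impose the first part of (A.3) on all off-diagonal elements. By Lemma A.1, the condition on $b_k$ has probability at least $n^{-1-a-o(1)}$ for a target and at least $1/2$ for a null. The diagonal has volume $n^{-n(\kappa/2+o(1))}$. Thus (A.2) gives the exponent $\alpha_0-o(1)$.

**The hub configuration.** Fix $0\le\gamma<1$ and put
$$\nu=\lceil n^\gamma\rceil,\qquad T=\sqrt n\log n,\qquad T_*=T\sqrt\nu\log n,\qquad s=\nu\zeta T=n^{\gamma-1+o(1)} .$$
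Choose one response $*$ as the root and a set $H$ of $\nu$ others as hubs. Call the remaining responses leaves, and let $U$ contain all responses except the root. In this construction, $v=\theta-b$. We impose the following conditions in turn.

*Step 1.* Require $|b_k|\le n^{-1/2}$ on leaves, $|v_l-T|\le1/n$ on hubs, and $|v_*-T_*|\le1$. The probability is at least $2^{-q}n^{-O(\nu)}$.

*Step 2.* Require $|\omega_{kk}-1|\le1/(\sqrt n\log n)$ for $k\in U$. Impose (A.3) on the edges between leaves, with $v$ restricted to the leaves, and impose its first part on the edges between hubs. The mass is at least $n^{-n(\kappa/2+o(1))}$.

*Step 3.* For each leaf $k$, require
$$\Big|\theta_k+T\sum_{l\in H}\omega_{kl}\Big|\le n^{-1/2},\qquad T^2\sum_{l\in H}\omega_{kl}^2\le K.\tag{A.4}$$
These events are independent across leaves.

For a target, fix $l\in H$. By (A.1), $T\sum_{l'\in H\setminus\{l\}}|\omega_{kl'}|\le\theta_-/4$ with probability tending to one. Then (A.4) holds for $\omega_{kl}$ in an interval of length $2/(T\sqrt n)$. On that interval $\theta_-/(2T)\le|\omega_{kl}|\le K/T$, so the density is at least $c\zeta T^2$. Different choices of $l$ give disjoint events. The probability of (A.4) is therefore at least $cs/\sqrt n=n^{\gamma-3/2+o(1)}$.

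For a null, (A.1) shows that the $\nu$ local scales sum to at most $\nu\log^2n$ with probability tending to one. Given such scales, $T\sum_l\omega_{kl}$ is centered normal with variance $E(T^2\sum_l\omega_{kl}^2)\le s^2\log^4n\le1$. The first part of (A.4) thus has probability at least $n^{-(\gamma-1/2)_+-o(1)}$. Conditioning on it does not increase $E\sum_l\omega_{kl}^2$, as is seen by regressing the Gaussian vector on its sum. By Markov's inequality, the second part has conditional probability at least $1/2$.

Steps 2 and 3 give $\|\Omega_{UU}-I\|_F\le1/4$.

*Step 4.* Write $u=\Omega_{U*}$ and $\rho=\Omega_{UU}v_U+uv_*$. Require $|u_k|\le\zeta$ on leaves, and choose $u_l$ on hubs so that $|\rho_l|\le n^{-1/2}$. Since $\|v_U\|\le KT\sqrt\nu$, we have $\|u\|\le K/\log n$. The probability is at least $e^{-O(n)}n^{-O(\nu)}$. On leaves, $|u_kv_*|\le n^{-1/2}$. Together with Steps 1–3, this gives $\|\rho\|\le K$.

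*Step 5.* Choose $\omega_{**}$ so that the Schur complement $\sigma=\omega_{**}-u'\Omega_{UU}^{-1}u$ lies in $[T_*^{-2},2T_*^{-2}]$. This interval has length $n^{-O(1)}$.

On the resulting set, $0\prec\Omega\preceq2I$, $\|\Delta\|_F\le2$, and
$$v'\Omega v=\sigma v_*^2+\rho'\Omega_{UU}^{-1}\rho\le K .$$
Also, $\log|\Omega|-\mathrm{tr}\Delta\ge\log\sigma-1=-(1+\gamma+o(1))\log n$. Up to $o(1)$, (A.2) gives the exponent
$$-\tfrac\kappa2+\mu(\gamma-\tfrac32)-(\kappa-\mu)(\gamma-\tfrac12)_+-\tfrac{1+\gamma}2=\alpha_0+g(\gamma).$$
Continuity of $g$ at $\gamma=1$ completes the proof. ∎

## Appendix B Proof of Theorem 4.1

We assume $2\le L\le n^{o(1)}$ until Section B.5. Throughout, $\epsilon>0$ is small and fixed. A constant multiplying $\epsilon$ in an exponent does not depend on $\epsilon$.

### B.1 Change of measure

Let $r=\|X_{\cdot1}\|$ and $N=n-1$. Rotate the observations so that $X_{\cdot1}$ becomes $(r,0,\dots,0)'$. The other predictors then have first row $z_0'$ and remaining rows $Z$, and the errors have first row $e_0'$ and remaining rows $E$. All these entries are standard normal, independent of each other and of $r$. Put
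$$f=C'z_0/r,\qquad v=\theta+e_0/r-b-f .$$
Let $P_{C,\Omega}$ be the law under which $Z$ is standard normal and $E=ZC+\Xi$, where $\Xi$ is independent of $Z$ and has independent $\mathrm N(0,\Omega^{-1})$ rows. Then
$$R=\frac{dP_{C,\Omega}}{dP_{0,I}}(Z,E)\;|\Omega|^{1/2}\exp\{-\tfrac12r^2v'\Omega v+\tfrac12\|e_0\|^2\}.$$
We condition on $(r,z_0,e_0)$ and assume $n/2\le r^2\le2n$, $\|e_0\|^2\le2q$ and $\|z_0\|_\infty,\|e_0\|_\infty\le\log n$. These hold with probability tending to one.

If $C$ has singular values $s_i$, define
$$\phi(C)=\sum_{j,k}\log(1+\sqrt n|C_{jk}|),\qquad \varrho(C)=\sum_i\min(1,s_i^2)=\min_F\{\mathrm{rank}\,F+\|C-F\|_F^2\}.$$
Let $A(C)$ be obtained by replacing each nonzero $s_i$ with $\min(s_i,1/s_i)$. Then $\|A(C)\|_{op}\le1$ and $\|A(C)\|_F^2\le\varrho(C)$. The matrix $A(C)'C$ is symmetric with eigenvalues $\min(1,s_i^2)$.

Let $\mathcal G$ be the event that both of the following hold.

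**(G1)** All entries of $(Z,E)'(Z,E)-NI$ are at most $\sqrt n\log n$ in magnitude, and $\|E\|_{op}^2\le K_0n$.

**(G2)** $\langle A(\bar C),Z'E\rangle\le N\varrho(\bar C)/4+4\phi(\bar C)\log^2n$ whenever $\sqrt n\,\bar C$ has integer entries.

The singular values of an $n_1\times n_2$ standard normal matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). This and Bernstein's inequality show that (G1) has $P_{0,I}$-probability tending to one for a suitable $K_0$.

For (G2), the Gaussian moment generating function gives $E_{0,I}\exp\{\langle A,Z'E\rangle/4\}\le\exp(N\|A\|_F^2/16)$ when $\|A\|_{op}\le1$. So the inequality fails at a given $\bar C\ne0$ with probability at most $\exp\{-\phi(\bar C)\log^2n\}$. These probabilities sum to at most $(1+2\sum_{i\ge2}i^{-\log^2n})^{pq}-1\to0$.

Now define
$$w(C,\Omega)=P_{C,\Omega}(\mathcal G),\qquad M(\mathcal A)=\int_{\mathcal A}w\,e^{-nv'\Omega v/4}\,d\Pi .$$
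For any set $\mathcal A$ that depends on the data only through $(r,z_0,e_0)$,
$$E\Big[\mathbb 1_{\mathcal G}\int_{\mathcal A}R\,d\Pi\ \Big|\ r,z_0,e_0\Big]\le L^{q/2}e^qM(\mathcal A)=n^{o(n)}M(\mathcal A).\tag{B.1}$$
This is the usual testing device of posterior asymptotics (Ghosal et al., 2000). The remaining task is to bound $M$ with the exact constant in the exponent.

**Lemma B.1.** *Let $\sigma_i$ be the eigenvalues of $\Sigma=\Omega^{-1}+C'C$, and put $K_1=2eK_0$. Then:*

*(a) $w\le\prod_i\min(1,K_1/\sigma_i)^{N/2}$.*

*(b) $\log w\le-cn\varrho(C)+K\phi(C)\log^2n$.*

*(c) $\log w\le-n\|\Delta\|_F^2/(8L^2)+\sqrt n\log n\,\|\Delta\|_1+K_0L^2n\varrho(C)$.*

*Proof.* (a) The images under $E$ of the unit eigenvectors of $\Sigma$ are independent $\mathrm N(0,\sigma_iI_N)$. On $\mathcal G$, their squared norms are at most $K_0n$. Apply $P(\chi_N^2\le Nx)\le(ex)^{N/2}$.

(b) Round $\sqrt nC$ toward zero to obtain $\sqrt n\,\bar C$. Write $\phi=\phi(C)$, $\bar\varrho=\varrho(\bar C)$ and $A=A(\bar C)$. Then
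$$\phi(\bar C)\le\phi,\qquad \|C-\bar C\|_F^2\le2\phi/n,\qquad \varrho(C)\le2\bar\varrho+4\phi/n.$$
Let $Q$ project onto the eigenvectors with $\sigma_i\le eK_1$, and let $k$ be the rank of $I-Q$. Part (a) gives $nk\le-4\log w$.

For the $i$th row $(z_i',y_i')$ of $(Z,E)$, put
$$U_i=z_i'AQy_i-\tfrac12\|(I-Q)A'z_i\|^2.$$
On $\mathcal G$,
$$\sum_iU_i\le\langle A,Z'E\rangle+\tfrac12\|E(I-Q)\|_F^2\le N\bar\varrho/4+4\phi\log^2n+K_0nk/2 .$$
Under $P_{C,\Omega}$, the mean of $U_i$ is
$$\langle AQ,C\rangle-\tfrac12\|A(I-Q)\|_F^2\ \ge\ \bar\varrho-k-\sqrt{2\bar\varrho\phi/n}-\tfrac k2\ \ge\ \tfrac34\bar\varrho-\tfrac32k-2\phi/n .$$
The variable $U_i$ is a quadratic form in the Gaussian vector $(z_i,Qy_i)$, whose covariance has bounded norm. The matrix of the form has operator norm at most $1$ and squared Frobenius norm at most $\bar\varrho$. Its centered log moment generating function is therefore at most $Kt^2\bar\varrho$ for $|t|\le c$. Chernoff's bound with a small constant $t>0$ gives
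$$\log w\le-tN\bar\varrho/4+K(nk+\phi\log^2n).$$
Substitute the bounds on $nk$ and $\varrho(C)$.

(c) The eigenvalues of $F=\Omega^{1/2}C'C\Omega^{1/2}$ are at most $Ls_i^2$. Hence
$$\Omega-\Sigma^{-1}=\Omega^{1/2}F(I+F)^{-1}\Omega^{1/2}$$
is positive semidefinite with trace at most $L^2\varrho(C)$. If $E$ satisfies its part of (G1), the log ratio of its marginal density to the standard normal density is thus at most
$$\tfrac N2(\log|\Omega|-\mathrm{tr}\Delta)-\tfrac12\langle\Delta,E'E-NI\rangle+\tfrac12K_0nL^2\varrho(C).$$
The supremum of this expression bounds $\log w$. Use (G1) and $x-1-\log x\ge(x-1)^2/(2L^2)$ for $0<x\le L$. ∎

### B.2 Localization

Call $\mathcal A$ *negligible* if $\log M(\mathcal A)/(n\log n)\to-\infty$. By (B.1), Markov's inequality and Lemma 3.1, a negligible set has vanishing posterior probability.

**Lemma B.2.** *The complement of the following set $\mathcal T$ is negligible:*
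$$\tau\le n^{-1/2-a+\epsilon},\qquad\zeta\le n^{-3/2+\epsilon},\qquad\phi(C)\le n^{1+\epsilon},\qquad\varrho(C)\le n^\epsilon,$$
$$\|\Delta\|_1\le n^{1/2+\epsilon},\qquad|\Omega|\ge(eK_1)^{-q},\qquad v'\Omega v\le\log^2n .$$

*Proof.* The measure $\Pi$ is at most $L^q=n^{o(n)}$ times the probability law with untruncated horseshoe priors and a diagonal uniform on $[0,L]^q$. Prior probabilities below refer to this law. It suffices to prove the claim with $11\epsilon$ in place of $\epsilon$.

The condition on $v$ follows from the definition of $M$. The condition on $|\Omega|$ follows from Lemma B.1(a), which gives $w\le(K_1^q|\Omega|)^{N/2}$.

*The scale $\tau$.* Suppose $\tau>n^\epsilon/(p\sqrt n)$, and let $j_0=\lceil\log n\rceil$. Except with probability $\exp(-cn^{\epsilon/2})$, column $k$ of $C$ has a set $S$ of $j_0$ indices with $\tau\lambda_{jk}\ge n^{-1/2+\epsilon/2}$. Condition on $Z$, $\Xi$, the local scales and the other entries of that column.

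If (G1) holds, then $Z_S'Z_S\succeq nI/2$. The bound $\|Z_S'E_{\cdot k}\|_\infty\le\sqrt n\log n$ then confines $C_{Sk}$ to a set of volume at most $(4\log n/\sqrt n)^{j_0}$. This set has prior probability at most $(4n^{-\epsilon/2}\log n)^{j_0}$. Given $\tau$, $Z$ and $\Xi$, the columns are independent. The prior average of $w$ is therefore at most $\exp(-c_\epsilon q\log^2n)$, and we may assume $\tau\le n^\epsilon/(p\sqrt n)$.

*The matrix $C$.* Integrating the tail bound of Lemma A.1(b) gives
$$E(1+\sqrt n|C_{jk}|)^{1/2}\le1+Kn^\epsilon\log n/p.$$
So $\phi(C)>n^{1+2\epsilon}$ has probability at most $\exp(Kqn^\epsilon\log n-n^{1+2\epsilon}/2)$. After removing this set, Lemma B.1(b) makes $\varrho(C)>n^{3\epsilon}$ negligible.

*The matrix $\Omega$.* Put $u_{kl}=\sqrt n\Delta_{kl}$, $z=\min(1,\zeta\sqrt n)$ and $S_\zeta=\max(n^2z,n^{1+4\epsilon})$. Since $|u|\log n-u^2/(16L^2)\le n^\epsilon\min(1,|u|)$, Lemma B.1(c) gives
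$$\log w\le n^\epsilon\sum_{k,l}\min(1,|u_{kl}|)-n^{-\epsilon}\sum_{k,l}u_{kl}^2+n^{1+4\epsilon}.$$
Given $\zeta$, the first sum has mean at most $KS_\zeta\log n$ by (A.1). By Chernoff's bound, it exceeds $n^\epsilon S_\zeta$ with probability at most $e^{-S_\zeta}$. Outside that event, $\sum u_{kl}^2>n^{4\epsilon}S_\zeta$ implies $w\le e^{-S_\zeta}$. We may thus assume
$$\sum\min(1,|u_{kl}|)\le n^\epsilon S_\zeta,\qquad\sum u_{kl}^2\le n^{4\epsilon}S_\zeta.\tag{B.2}$$

Suppose $n^2z>n^{1+6\epsilon}$. By Lemma A.1(a), the number of pairs $k<l$ with $|u_{kl}|>n^{5\epsilon}$ is binomial with mean at least $cn^{2-5\epsilon}z$. Under (B.2) this number is at most $n^{2-6\epsilon}z$, which has probability at most $\exp(-cn^{1+\epsilon})$. We may therefore assume $\zeta\le n^{-3/2+6\epsilon}$. Adding the two bounds in (B.2) now gives $\sqrt n\|\Delta\|_1\le n^{1+11\epsilon}$. ∎

### B.3 The exact exponent

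Fix $0<\eta\le\theta_-/8$. We call response $k$

- *silent* if $|b_k|\le\eta$ and $|f_k|\le\eta$;
- *declared* if $|b_k|>\eta$ and $|f_k|\le\eta$;
- *proxied* if $|f_k|>\eta$, so that other predictors imitate the first.

Let $x\in[0,1]$ be the fraction of targets that are silent. Let $yn$ be the number of proxied targets plus the number of nulls that are not silent. Define the set of hubs and three associated quantities by
$$H=\{k:|v_k|\ge n^{1/2-2\epsilon}\},\qquad s=\zeta\sum_{l\in H}|v_l|,$$
$$\gamma=\min\{1,(1+\log_ns)_+\},\qquad \ell=\{-\log_n\lambda_{\min}(\Omega)\}_+,$$
with $\gamma=0$ if $s=0$. A silent response is never a hub. Finally, put
$$\Psi=x\mu(a-\tfrac12+\gamma)-(\kappa-\mu)(\gamma-\tfrac12)_+-\tfrac\ell2-\tfrac y6 .$$

**Lemma B.3.** *For every real $\psi$,*
$$M(\mathcal T\cap\{\Psi\le\psi\})\le n^{n(\alpha_0+\psi+K\epsilon)}.$$
*Moreover, $x=o(1)$ uniformly on $\mathcal T\cap\{H=\emptyset\}$.*

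*Proof. Step 1: the other predictors.* Call an entry of $C$ large if its magnitude exceeds $n^{-1/2}$. On $\mathcal T$ there are at most $2n^{1+\epsilon}$ large entries, and the magnitudes of the others sum to at most $2n^{1/2+\epsilon}$. Let $J$ be the set of rows with more than $n^{2/3}$ large entries, so that $|J|\le2n^{1/3+\epsilon}$. Write $f=f^J+d$, where $f^J$ is the contribution of these rows. We claim that $|d_k|\le\eta/2$ for all but $o(n)$ responses.

Discard the $o(n)$ columns that have more than $n^{1/6}$ large entries, or whose other entries sum in magnitude to more than $1$. Among the remaining columns, repeatedly choose an entry $|C_{jk}|\ge2$ with $j\notin J$. After each choice, delete all columns that have a large entry in a row outside $J$ where column $k$ also has one. Each choice deletes at most $n^{5/6}$ columns.

The chosen entries form the diagonal of a submatrix whose other entries are at most $n^{-1/2}$ in magnitude. After $\lfloor n^\epsilon\rfloor+1$ choices, all singular values of this submatrix would be at least $1$, contradicting $\varrho(C)\le n^\epsilon$. The process therefore stops after deleting $o(n)$ columns. For the surviving columns,
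$$|d_k|\le(2n^{1/6}+1)\log n/r\to0,$$
which proves the claim.

*Step 2: exceptional responses.* Call $k$ exceptional if any of the following fails:
$$|d_k|\le\eta/2,\qquad\sum_{l\notin H}|\Delta_{kl}v_l|\le\eta,\qquad|(\Omega v)_k|\le n^{-1/2+\epsilon}.\tag{B.3}$$
The sums in the second condition total at most $\|\Delta\|_1n^{1/2-2\epsilon}\le n^{1-\epsilon}$. Also, $\|\Omega v\|^2\le L\log^2n$. So only $o(n)$ responses are exceptional.

For a silent, nonexceptional $k$, write
$$(\Omega v)_k=V_k+t_k,\qquad V_k=\sum_{l\in H}\omega_{kl}v_l,\qquad t_k=v_k+\sum_{l\notin H}\Delta_{kl}v_l .$$
If $k$ is a target, then $|t_k|\ge\theta_--3\eta-o(1)\ge\theta_-/2$. By (B.3), $V_k$ cannot vanish. This proves the second assertion of the lemma.

*Step 3: integration.* Partition $\mathcal T$ according to $J$, $H$, the exceptional set, the type of each response, and intervals of length $\epsilon$ containing $\gamma$ and $\ell$. Since $\lambda_{\min}(\Omega)\ge|\Omega|L^{-q}$, we have $\ell=O(n)$. There are thus $e^{O(n)}$ cells. Fix one of them. Lemma B.1(a) gives $w\le(K_1n^{-\ell})^{N/2}$. We bound the prior mass of the cell by integrating in the following order, with no factor for the exceptional responses.

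(i) *Edges between hubs and silent, nonexceptional responses.* Fix all other variables. These edges do not enter $v$, $s$ or any $t_k$, and the $V_k$ are independent. Apply Lemma A.1 to the condition $|V_k+t_k|\le n^{-1/2+\epsilon}$. By part (b), each such target contributes a factor of at most
$$Kn^{-1/2+\epsilon}\min(s,1)\le n^{\gamma-3/2+K\epsilon}.$$
By part (c), each such null contributes at most $n^{-(\gamma-1/2)_++K\epsilon}$. These bounds are uniform over the cell.

(ii) *The set $S$ of responses that are not silent, not hubs and not exceptional.* Integrate $b_k$ and $(C_{jk})_{j\in J}$ for $k\in S$. Given $\tau$, the variables $b_k$ and $f^J_k$ are all independent. Lemma A.1 applies to $f_k^J$ with scale at most $\tau'=n^{-1/2-a-1/6+3\epsilon}$.

Put $\beta_k=b_k+f^J_k$. For a declared response, restrict the law of $\beta_k$ to the event $|b_k|>\eta$. Its density is then at most $\tau/\eta^2$. For a proxied response, restrict it to $|f_k^J|>\eta/2$. Its density is then at most $4\tau'/\eta^2$.

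The vector $(\Omega v)_S$ involves none of the edges in (i). It is affine in $\beta_S$ with matrix $-\Omega_{SS}$, and Fischer's inequality gives $|\Omega_{SS}|\ge(eK_1L)^{-q}$. So (B.3) confines $\beta_S$ to a set of volume at most $(2n^{-1/2+\epsilon})^{|S|}n^{o(n)}$. Apart from the common factor $n^{o(n)}$, each declared response contributes at most $n^{-1-a+K\epsilon}$ and each proxied response at most $n^{-1-a-1/6+K\epsilon}$.

(iii) *Nonexceptional hubs.* A declared hub has $|b_k|\ge n^{1/2-2\epsilon}/4$. A proxied hub has either $|f_k^J|\ge n^{1/2-2\epsilon}/4$, or both $|b_k|\ge n^{1/2-2\epsilon}/4$ and $|f^J_k|>\eta/2$. The tail bound in Lemma A.1(b) gives the same factors as in (ii).

(iv) *The remaining variables.* The diagonal of $\Delta$ lies in an $\ell_1$ ball of volume
$$(2n^{1/2+\epsilon})^q/q!\le n^{n(-\kappa/2+K\epsilon)}.$$
All other variables have total mass at most one.

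Multiplying these bounds, the $M$-measure of the cell is at most $n^{nt}$, where
$$t=-\tfrac\kappa2-\tfrac\ell2+x\mu(\gamma-\tfrac32)-(1-x)\mu(1+a)-(\kappa-\mu)(\gamma-\tfrac12)_+-\tfrac y6+K\epsilon .$$
For the nulls that are not silent, we used $1+a\ge(\gamma-\frac12)_++\frac16$. Since $t=\alpha_0+\Psi+K\epsilon$, summing over the cells proves the lemma. ∎

### B.4 Completion of the proof for finite $L$

Lemmas 3.1, B.2 and B.3, together with (B.1), show that the posterior concentrates on
$$\mathcal T\cap\{\Psi\ge\max(0,g^*)-K\epsilon\}.\tag{B.4}$$
On $\mathcal T$ we have $\|v\|^2\le n^\ell\log^2n$.

If $H=\emptyset$, then $\gamma=0$ and $x=o(1)$, so
$$\Psi=-\ell/2-y/6+o(1).\tag{B.5}$$

If $H\ne\emptyset$, then $\|v\|^2\ge\max(n^{1-4\epsilon},\,n^{1/2-2\epsilon}s/\zeta)$. Hence
$$\|v\|^2\ge n^{1+\gamma-4\epsilon},\qquad\ell\ge1+\gamma-5\epsilon.\tag{B.6}$$
Rearranging the definition of $\Psi$ also gives
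$$\Psi\le xg(\gamma)-\frac{1-x}2-\frac{\ell-1-\gamma}2-\frac y6.\tag{B.7}$$

*Part (1).* Let $g^*<0$. If $H\neq\emptyset$, then $\Psi\le\max(g^*,-1/2)+5\epsilon/2$, which contradicts (B.4) for small $\epsilon$. So $H=\emptyset$, and (B.5) gives $\ell,y\le K\epsilon$. It follows that $|v_k|\le\eta$ for all but $o(n)$ responses, and $|f_k|\le\eta$ for all but $K\epsilon n$. When both hold, $|b_k-\theta_k|\le3\eta$. Take $\eta\le\delta/3$ and $\epsilon$ small.

*Part (2).* Let $g^*>0$. For small $\epsilon$, (B.4) and (B.5) force $H\ne\emptyset$. Then (B.4), (B.6) and (B.7) give
$$1-x\le K\epsilon,\qquad y\le K\epsilon,\qquad g^*-g(\gamma)\le K\epsilon,\qquad|\ell-1-\gamma|\le K\epsilon .$$
Thus all but $K\epsilon n$ responses are silent, and $\lambda_{\min}(\Omega)\le n^{-1+K\epsilon}$. The first row of the rotated matrix $X(B-B_0)$ is $(e_0-rv)'$. Any hub $k$ therefore has $\|X(B-B_0)_{\cdot k}\|^2\ge n^{2-4\epsilon}/4$. Take $\eta\le\delta$ and $\epsilon$ small.

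*Part (3).* The slopes of $g$ on $[0,1/2]$ and $[1/2,1]$ are $\mu-1/2$ and $2\mu-\kappa-1/2$. In each stated case they are nonzero and $\gamma^*$ is the unique maximizer. So $|\gamma-\gamma^*|\le K\epsilon$, which gives the bounds on $\lambda_{\min}(\Omega)$. Finally, (B.6) gives
$$\|X(B-B_0)\|_F^2\ge(r\|v\|-\|e_0\|)^2\ge n^{2+\gamma^*-K\epsilon}.$$

### B.5 The case $L=\infty$

Let $P_Z$ project onto the columns of $Z$. Since $\limsup(p+q)/n<1$, the singular value bound of Section B.1 shows that
$$\mathcal G'=\{E'(I-P_Z)E\succeq cnI\}$$
has probability tending to one for some $c>0$.

Suppose $\lambda_{\max}(\Omega)\in[t,2t]$ with $t\ge\log^2n$, and let $u$ be a corresponding unit eigenvector. Under $P_{C,\Omega}$, the variable $\lambda_{\max}(\Omega)\|(I-P_Z)Eu\|^2$ is $\chi^2_{n-p}$. Hence $P_{C,\Omega}(\mathcal G')\le e^{-cnt/5}$.

This range of $\Omega$ has prior mass at most $(2t)^q$, and $|\Omega|^{1/2}\le(2t)^{q/2}$ on it. As in (B.1), its expected contribution to $\mathbb 1_{\mathcal G'}\int R\,d\Pi$ is at most $e^q(2t)^{3q/2}e^{-cnt/5}$. The sum over $t=2^j\log^2n$, $j\ge0$, is at most $e^{-c'n\log^2n}$.

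So the posterior is proper with probability tending to one. By Lemma 3.1, it is within $o_P(1)$ in total variation of the posterior with $L=\log^2n$. This proves Theorem 4.1. ∎

### B.6 Proof of Corollary 4.2

In both cases the correct configuration of Appendix A is still available, and it gives the lower bound with exponent $\alpha_0$. The upper bounds remain valid: in case (i), set $\zeta=0$ in their proofs, and in case (ii) the prior has only been restricted. So the posterior concentrates on $\mathcal T\cap\{\Psi\ge-K\epsilon\}$.

In case (i), every $V_k$ vanishes and $\gamma=0$, so (B.5) holds whatever $H$ is. In case (ii), $\ell\le1-\delta_0$, so (B.6) excludes $H\ne\emptyset$ for small $\epsilon$, and (B.5) holds again. The argument for Part (1) now applies. ∎
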